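# SeesawCapsAndRuns: The Cost of Screening a Homogeneous Infinite Pool of Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

ImpatientCapsAndRuns (Weisz et al., 2020) finds a configuration competitive with the top $\gamma$-fraction of a pool by screening random configurations and racing the survivors. Its bound on the screening cost contains $\mathrm{OPT}/\gamma$ and one further term for each intermediate quantile of the pool. We study how far this cost can be reduced on *homogeneous* pools, where runtime is within a constant factor of a configuration's capped mean times an instance's hardness.

We define an explicit max–min quantity $W_\gamma$. On every pool where homogeneity holds for all runs, any correct procedure needs work $\Omega(W_\gamma/\lambda)$, where $\lambda$ is the approximation factor permitted by the optimality criterion. Given the homogeneity constant and a lower bound on the runtime scale, a new procedure screens the pool with work $\tilde O(W_\gamma)$. For exactly multiplicative runtimes with regular quantiles and bounded $\lambda$, we determine the optimal work up to constant factors. It is the sum of the intermediate-quantile terms, each discounted by the corresponding quantile of instance hardness. On power-law pools it is polynomial, logarithmic or constant in $1/\gamma$, depending on the exponents.

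## 1 Introduction

A user who tunes a solver pays for every trial run, and most trials involve configurations that turn out to be poor. Practical configurators limit this expense by stopping runs that are slower than those of the best known configuration [7]. They can also choose where to run. Tuning on easy instances [14] and comparing configurations on carefully selected instances [1, 2] have both given substantial empirical gains.

The theory of algorithm configuration has concentrated on the first of these ideas. Kleinberg et al. [10] gave a procedure with a near-optimal worst-case bound, and later procedures adapt to easier problems [11, 15]. ImpatientCapsAndRuns (ICAR), due to Weisz et al. [16], targets pools in which good configurations are rare. It applies a cheap precheck to batches of doubling size and passes the survivors to CapsAndRuns (CAR) [15]. Its total work is

$$
\tilde O\Bigg(\frac{\mathrm{OPT}^{\gamma}_{\delta/2}\,F(38\,\mathrm{OPT}^{\gamma}_{\delta/2})}{\varepsilon^2\delta\gamma}+\sum_{k=0}^{K-2}\frac{\mathrm{OPT}^{\gamma_k}_{\delta/2}}{\gamma_k}\Big(1+\frac{F(38\,\mathrm{OPT}^{\gamma_{k+1}}_{\delta/2})}{\delta}\Big)+\frac{\mathrm{OPT}^{\gamma_{K-1}}_{\delta/2}}{\delta\gamma_{K-1}}\Bigg).\tag{1}
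$$

Here $\gamma_k=2^k\gamma$, $\mathrm{OPT}^u_{\delta/2}$ is the $u$-quantile of the configurations' capped mean runtimes, and $F$ bounds the fraction that survives the precheck. We call the first term the *racing term* and the others the *batch terms*.

When few configurations survive, the batch terms can dominate. The term $\mathrm{OPT}^\gamma_{\delta/2}/\gamma$ looks unavoidable, because about $1/\gamma$ configurations must be tried. The intermediate terms look like artifacts of batching, because the infinite-pool bound of Kleinberg et al. [11] has nothing like them.

We show that on homogeneous pools the situation is reversed. A precheck may then use any instance, so it should use an exceptionally easy one, and this breaks the $\mathrm{OPT}/\gamma$ barrier. However, easy instances are cheap to find only with a fast configuration, and fast configurations are cheap to find only with an easy instance. The two searches must advance together, and the intermediate quantiles determine what this costs.

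Theorem 1 turns this circularity into a lower bound for each pool that is homogeneous on all runs. Theorem 2 gives a precheck that matches it up to logarithmic factors, when the homogeneity constant and $\lambda$ are bounded and a lower bound on the runtime scale is known. Theorem 3 removes the logarithms for regular, exactly multiplicative pools. We also show that the improvement is impossible for procedures that must be correct on arbitrary pools.

Several other lines of work are related. The lower bound of [10] concerns the worst case. The lower bounds of Graham et al. [5] concern the sample sizes and timeouts needed for a utility objective, a setting extended to infinite pools in [4]. Gong and Sellke [3] find top-quantile arms when every sample has the same cost. Our structural assumption is closest to rank-one bandits, where Katariya et al. [8] use better columns to learn about rows and vice versa. That problem is one of regret minimization, without timeouts. Our search over timeouts follows the universal restart strategy of Luby et al. [12]. We borrow the word "homogeneous" from Schneider and Hoos [13], whose empirical measures differ from our definition. To our knowledge, no earlier work characterizes the cost of jointly finding easy instances and fast configurations.

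Section 2 gives the model, Section 3 the main results, and Section 4 some examples. Full proofs are in the appendices.

## 2 The Model

A *pool* is a triple $(\Pi,\Gamma,R)$, where $\Pi$ is a distribution over configurations, $\Gamma$ is a distribution over instances, and $R(i,j)$ is the runtime of configuration $i$ on instance $j$. The solver may be deterministic, as in [16], or may use a fresh random seed in each run.

A procedure samples configurations and instances, and may run any sampled configuration on any sampled instance. It may pause, resume and time-share runs, and it observes only their outcomes. Its *work* is the total time consumed by all runs.

For a random instance and seed, let $t_\delta(i)=\inf\{t:\Pr(R(i,j)>t)\le\delta\}$ and $R^\delta(i)=\mathbb E\min\{R(i,j),t_\delta(i)\}$. Write $a(i)=R^{\delta/2}(i)$, which we assume positive and finite. Define

$$
G(x)=\Pr_{i\sim\Pi}(a(i)\le x),\qquad A(u)=\mathrm{OPT}^u_{\delta/2}=\inf\{x:G(x)\ge u\},\qquad \mathrm{OPT}=A(\gamma).
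$$

**Definition 1** ([16]). *Configuration $i$ is $(\varepsilon,\delta,\gamma)$-optimal when $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}$.*

Throughout, $\varepsilon\in(0,1/3)$, $\delta\in(0,0.2)$ and $\gamma\in(0,1/8]$. We choose $K$ so that $\gamma_{K-1}\in(1/4,1/2]$, as in the experiments of [16].

A procedure is *reliable* on a class of pools if, on each of them, it returns a configuration violating Definition 1 with probability at most $1/8$. Its *median work* on a pool is the infimum of the $w$ such that it halts within work $w$ with probability at least $1/2$.

**Definition 2.** *A pool is $\kappa$-homogeneous if each instance has a hardness $b(j)>0$ such that, for all $i$ and $j$,*

$$
a(i)b(j)\le R(i,j)\le\kappa\,a(i)b(j)
$$

*with probability at least $3/4$ over the seed. It is surely $\kappa$-homogeneous if this always holds, and rank-one if it is surely $1$-homogeneous.*

The procedure is given neither $a$ nor $b$. Any deterministic runtime of the form $f(i)g(j)$ is rank-one. Exponential runtimes with means $f(i)g(j)$ are $16$-homogeneous, since $e^{-1/4}-e^{-4}>3/4$. This includes the example in [16, Appendix C].

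Let $B(v)=\inf\{y:\Pr_{j\sim\Gamma}(b(j)\le y)\ge v\}$ be the quantile function of hardness. Definition 1 compares two different caps, so it effectively permits the approximation factor

$$
\lambda=(1+\varepsilon)\sup_i\frac{R^{\delta/2}(i)}{R^{\delta}(i)}\le(1+\varepsilon)\sup_i\frac{t_{\delta/2}(i)}{t_\delta(i)}.
$$

## 3 The Lower Bound and the Algorithm

Suppose a procedure holds a configuration with capped mean $x$ and an instance with hardness $y$. It can draw a fresh configuration and a fresh instance, with values $a$ and $b$, and try the resulting combinations with timeout $t$. With the best timeout, the expected cost of finding an improvement is roughly

$$
\ell(x,y)=\inf_{0<t<xy}\ \frac{t}{\Pr\big(\min\{a,x\}\min\{b,y\}\le t\big)},
$$

where $t/0=\infty$. Alternatively, the procedure can stop improving and screen $1/\gamma$ configurations on its current instance, at cost $xy/\gamma$. The largest cost of the cheaper option is

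$$
W_\gamma=\sup_{x,y\in(0,\infty]}\ \min\Big\{\ell(x,y),\ \frac{xy}{\gamma}\Big\}.\tag{2}
$$

Our first theorem shows that no procedure can bypass this bottleneck.

**Theorem 1.** *Every procedure that is reliable on surely $\kappa$-homogeneous pools has median work at least $W_\gamma/(80\lambda)$ on each such pool.*

SeesawCapsAndRuns (SCAR) implements the strategy behind (2) without knowing the distributions of $a$ and $b$. It receives $\kappa$ and a number $t_0>0$ with $t_0\le a(i)b(j)$ for all $i,j$. A similar runtime floor is assumed in [10, 11]. Let $\mathcal T=\{t_0,2t_0,4t_0,\dots\}$.

**Algorithm 1: SCAR**

1. Set $T\leftarrow\infty$ and $w\leftarrow t_0$. There is no incumbent pair $(i^\circ,j^\circ)$ yet.
2. While $T>\gamma w$: call Sweep$(w)$, and double $w$ if it fails.
3. Let $\mathcal N$ consist of $i^\circ$ and $n=\lceil\log(1/\zeta)/\gamma\rceil$ fresh configurations.
4. For $\tau\in\mathcal T$ in increasing order, call Test$(i,j^\circ,\tau)$ for all $i\in\mathcal N$. Stop at the first timeout $\tau_1$ at which some test passes.
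5. Let $\overline{\mathcal N}$ be the set of $i\in\mathcal N$ that pass Test$(i,j^\circ,\kappa\tau_1)$.
6. Run CAR on $\overline{\mathcal N}$ with fresh instances and return its answer.

**Algorithm 2: Sweep$(w)$**

1. For each $\tau\in\mathcal T$ with $\tau<T$ and $\tau\le w$, repeat $\lceil w/\tau\rceil$ times:
   - Sample $i'\sim\Pi$ and $j'\sim\Gamma$.
   - Test $(i',j')$ at timeout $\tau$. If there is an incumbent, also test $(i',j^\circ)$ and $(i^\circ,j')$.
   - If a pair passes, make it the incumbent, set $T\leftarrow\tau$, and return success.
2. Return failure.

**Algorithm 3: Test$(i,j,\tau)$**

1. If this is the $s$-th test overall, run $i$ on $j$ with timeout $\tau$, independently $\lceil8\log(2s^2/\zeta)\rceil$ times.
2. Pass if more than half of the runs finish.

**Theorem 2.** *Let $\zeta\in(0,1/10)$. On a $\kappa$-homogeneous pool with $a(i)b(j)\ge t_0$ for all $i,j$, with probability at least $1-10\zeta$, SCAR returns an $(\varepsilon,\delta,\gamma)$-optimal configuration with total work*

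$$
\tilde O\Big(\kappa^4W_\gamma+\frac{\mathrm{OPT}\cdot G(2\kappa^2\,\mathrm{OPT})}{\varepsilon^2\delta\gamma}\Big).\tag{3}
$$

*The first term covers Lines 1–5. If the pool is known to be rank-one, Line 6 can be replaced so that the total work is $\tilde O(W_\gamma)$.*

Here $\tilde O$ hides powers of the logarithms of $1/\varepsilon$, $1/\delta$, $1/\gamma$, $1/\zeta$, $\kappa$ and $W_\gamma/t_0$.

To connect these results to (1), define the *discounted batch terms* and their sum:

$$
c_k=\frac{\mathrm{OPT}^{\gamma_k}_{\delta/2}}{\gamma_k}\,B(\gamma_k),\qquad S_\gamma=\sum_{k=0}^{K-1}c_k.
$$

For $\theta\in(0,1)$ and $\rho\ge1$, call a homogeneous pool *$(\theta,\rho)$-regular* if

$$
A(u')\ge\rho^{-1}(u'/u)^\theta A(u)\qquad\text{for all }0<u'\le u\le1/2,
$$

and the same holds for $B$. Log-normal quantiles and power laws with exponent below one satisfy this condition.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\theta$ and $\rho$, such that the following hold.*

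*(a) Every procedure that is reliable on surely $\kappa$-homogeneous pools has median work at least $cS_\gamma/\lambda$ on each such pool that is $(\theta,\rho)$-regular.*

*(b) There is a procedure, whose only input is $\gamma$, that is reliable on all rank-one pools and has median work at most $CS_\gamma$ on each $(\theta,\rho)$-regular rank-one pool.*

**Discussion.** *(i)* The lower bounds hold pool by pool. They apply in particular to procedures that are reliable on all pools, such as ICAR. Their proofs use reliability on just one pool, obtained by speeding up the top $\gamma$-fraction of configurations by a factor $2\lambda$. They therefore also apply to procedures that are given $t_0$, provided the original pool has $a(i)b(j)\ge2\lambda t_0$ for all $i,j$.

*(ii)* Without any regularity, $W_\gamma$ is controlled both by the discounted batch terms and by the $k=0$ term of (1).

**Proposition 4.** *Every $\kappa$-homogeneous pool satisfies $W_\gamma\le4\max_kc_k$ and $W_\gamma\le6\,\mathrm{OPT}/\gamma$.*

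The function in (1) is $F(x)=\Pr_{i\sim\Pi}(R^{0.35}(i)\le x)+4\zeta/K$, which is at least $G(x)$. Hence for $\kappa\le4$, bound (3) is never worse than (1), up to logarithmic factors. Section 4 shows that it can be polynomially better.

*(iii)* Some structural assumption is necessary for this gain.

**Proposition 5.** *Suppose $R^\delta(i)\ge r>0$ for every configuration of a pool. A procedure that is reliable on all pools has median work at least $r/(4\gamma)$ on it.*

*(iv)* Homogeneity does not remove the racing term in the worst case. The next statement follows from a standard change-of-measure argument [9, 10].

**Proposition 6.** *For $\varepsilon\le1/10$ and $f\in[8\gamma,1]$, there is a surely $3$-homogeneous pool with $G(18\,\mathrm{OPT})=f$ on which every procedure reliable on such pools has median work at least $\mathrm{OPT}\cdot f/(600\,\varepsilon^2\delta\gamma)$.*

**Insights and proof sketch.** The main obstacle to a lower bound is that timeouts are informative. A procedure can run many configurations on many instances in an adaptive pattern, which makes their hidden values dependent. We handle this by revealing both hidden values whenever a run could have finished. All remaining observations say that certain products of hidden values are large. By Harris's inequality, such observations cannot make a fast run more likely than it would be with fresh samples.

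Now fix $(x,y)$. Until the procedure finds a configuration better than $x$, an instance easier than $y$, or a top-$\gamma$ configuration, it does so at a rate of order at most $\lambda\,(1/\ell(x,y)+\gamma/(xy))$ per unit of work. This gives Theorem 1. For Theorem 3, we award a prize $c_k$ for reaching quantile $\gamma_k$ and show that prizes accumulate at a bounded rate, even if the procedure tries to skip quantiles. Conversely, (2) guarantees that in every state either an improvement or the final screening is affordable, which gives Theorem 2.

## 4 Examples

**Power laws.** Let configurations $u$ and instances $v$ be uniform on $(0,1)$. Fix $\alpha,\beta\in(0,1)$ and set

$$
R(u,v)=\max\{u,\gamma\}^{\alpha}\max\{v,\gamma\}^{\beta}.
$$

**Corollary 7.** *Among procedures reliable on rank-one pools, the optimal median work on this pool is*

$$
\begin{cases}\Theta(\gamma^{\alpha+\beta-1})&\text{if }\alpha+\beta<1,\\ \Theta(\log(1/\gamma))&\text{if }\alpha+\beta=1,\\ \Theta(1)&\text{if }\alpha+\beta>1,\end{cases}
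$$

*with constants depending only on $\alpha$ and $\beta$. Every procedure reliable on all pools has median work at least $\gamma^{\alpha-1}/16$ on it.*

*Proof.* The pool is $(\max\{\alpha,\beta\},1)$-regular and $c_k=\gamma_k^{\alpha+\beta-1}$. Also $t_{\delta/2}/t_\delta\le9/8$, so $\lambda\le3/2$. Theorem 3 gives the first claim. Every configuration takes time at least $\gamma^\alpha/2$ on half of the instances, so $R^\delta(u)\ge\gamma^\alpha/4$. Proposition 5 gives the second claim. ∎

Thus when $\alpha+\beta>1$, the whole search costs as much as a constant number of typical runs, however small $\gamma$ is. If each runtime is multiplied by an independent standard exponential variable, Theorem 2 and Proposition 4 still give work $\tilde O\big(1+\gamma^{\alpha+\beta-1}+\gamma^\alpha/(\varepsilon^2\delta)\big)$.

**A bottleneck at an intermediate batch.** Let $R(u,v)=h(\max\{u,\gamma\})\,h(\max\{v,\gamma\})$, and compare

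$$
h_1(s)=s^{1/2}\qquad\text{and}\qquad h_2(s)=\min\{s^{1/4},\gamma^{-1/4}s^{3/4}\}.
$$

Both pools are $(3/4,1)$-regular with $\lambda\le3/2$. Both have runtimes ranging from $\gamma$ to $1$, $\mathrm{OPT}=\Theta(\sqrt\gamma)$, and $c_0,c_{K-1}=\Theta(1)$. By Theorem 3, the first costs $\Theta(\log(1/\gamma))$. In the second, $c_k=\min\{\gamma_k^{-1/2},(\gamma_k/\gamma)^{1/2}\}$, so the cost is $\Theta(\gamma^{-1/4})$. The gap comes from the quantiles near $\sqrt\gamma$.

## 5 Conclusions

On homogeneous pools, the cost of screening is governed by the hardest step in a joint search for fast configurations and easy instances. On regular rank-one pools with bounded $\lambda$, the optimal work is, up to constants, the sum of ICAR's terms $\mathrm{OPT}^{\gamma_k}_{\delta/2}/\gamma_k$, discounted by instance hardness.

Three limitations remain. SCAR assumes homogeneity and does not verify it. Our pool-by-pool lower bounds need homogeneity on all runs and lose the factor $\lambda$, whereas the upper bound also allows unbounded noise. Finally, the racing term is shown to be necessary only in the worst case.

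## Broader Impact

Cheaper screening can reduce the computation spent on tuning. If easy instances are unrepresentative, however, SCAR may discard the best configurations, so its assumption should be examined before use.

## References

[1] M. Anastacio, T. Matricon, H. H. Hoos. Instance selection for configuration performance comparison. PMLR 191, 2022.

[2] M. Anastacio, T. Matricon, H. H. Hoos. Instance selection methods in automated algorithm configuration. *The European Journal on Artificial Intelligence*, 2026.

[3] X.-Y. Gong, M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. NeurIPS, 2023.

[4] D. Graham, K. Leyton-Brown. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246.

[5] D. Graham, K. Leyton-Brown, T. Roughgarden. Utilitarian algorithm configuration. NeurIPS, 2023.

[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

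[7] F. Hutter, H. H. Hoos, K. Leyton-Brown, T. Stützle. ParamILS: An automatic algorithm configuration framework. *JAIR* 36, 2009.

[8] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017.

[9] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17, 2016.

[10] R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. IJCAI, 2017.

[11] R. Kleinberg, K. Leyton-Brown, B. Lucier, D. Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. NeurIPS, 2019.

[12] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.

[13] M. Schneider, H. H. Hoos. Quantifying homogeneity of instance sets for algorithm configuration. LION, 2012.

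[14] J. Styles, H. H. Hoos, M. Müller. Automatically configuring algorithms for scaling performance. LION, 2012.

[15] G. Weisz, A. György, C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. ICML, 2019.

[16] G. Weisz, A. György, W.-I. Lin, D. Graham, K. Leyton-Brown, C. Szepesvári, B. Lucier. ImpatientCapsAndRuns: Approximately optimal algorithm configuration from an infinite pool. NeurIPS, 2020.

## A Proof of Theorem 1

We introduce a probing game and show that failed probes do not help its player (Lemma 8). We then turn any reliable procedure into a good player (Lemma 9) and bound the cost of winning.

**The probing game.** The *ranks* $U_1,U_2,\dots,V_1,V_2,\dots$ are independent, uniform on $(0,1)$, and initially hidden. The player knows the pool and may randomize. A probe $(i,j,\tau)$ costs $\tau$. It *succeeds* if $A(U_i)B(V_j)\le\tau$, in which case $U_i$ and $V_j$ are revealed. Otherwise the player learns only that it failed. The player *wins* when some $U_i\le\gamma$ is revealed.

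We use Harris's inequality [6]: for finitely many independent real random variables, an increasing event $E$ and a decreasing event $D$ satisfy $\Pr(D\cap E)\le\Pr(D)\Pr(E)$.

**Lemma 8.** *Condition on the player's randomness and a finite history of probes. Let $D$ be a decreasing event in finitely many hidden ranks, which may depend on the history. Its conditional probability is at most its probability when the hidden ranks are independent uniforms.*

*Proof.* Once the player's randomness is fixed, the probes are determined by the earlier outcomes and the revealed values. Successful probes involve only revealed ranks. Given the revealed values, the history therefore occurs exactly when $A(U_i)B(V_j)>\tau$ for each of its failed probes.

Since $A$ and $B$ are positive and nondecreasing, this is an increasing event $E$ in the hidden ranks. Their conditional law is the product law conditioned on $E$, and Harris's inequality applies. ∎

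**Lemma 9.** *Let a procedure be reliable on surely $\kappa$-homogeneous pools. Suppose that on one such pool, with $\lambda<\infty$, it halts within work $w>0$ with probability at least $1/2$. Then some player for this pool wins with probability at least $1/4$ and never spends more than $10\lambda w$.*

*Proof.* Generate the $i$-th sampled configuration from $U_i$ and auxiliary randomness, so that its law is $\Pi$ and its $a$-value is $A(U_i)$. Likewise, generate the $j$-th instance with hardness $B(V_j)$. The player holds the auxiliary randomness, the solver's seeds and the procedure's random choices. It can thus compute the runtime of any run on $(i,j)$ once $U_i$ and $V_j$ are revealed.

Define the *twin pool* by regarding the rank as part of the configuration and dividing all runtimes by $2\lambda$ when the rank is at most $\gamma$. The twin is surely $\kappa$-homogeneous with the same hardness function. Its benchmark $\mathrm{OPT}'$ is at most $A(\gamma)/(2\lambda)$. A configuration of rank above $\gamma$ satisfies

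$$
R^\delta(i)\ge(1+\varepsilon)A(\gamma)/\lambda>(1+\varepsilon)\mathrm{OPT}',
$$

so it is a wrong answer in the twin.

The player simulates the procedure as follows. When the $s$-th run starts, on a pair $(i,j)$, it receives an allowance $h=2^{-s}w$, and the player probes $(i,j,2\lambda h)$.

- If the probe fails, the runtime exceeds $h$ in both pools. The run can be simulated until it has consumed time $h$. If the procedure then continues it, the player doubles $h$ and probes again.
- If the probe succeeds and $U_i\le\gamma$, the player wins and stops.
- If the probe succeeds and $U_i>\gamma$, the player knows the runtime, which is the same in both pools. This run needs no more probes.

The simulation also stops if the procedure halts or is about to exceed work $w$.

If a run has consumed time $r$ and its allowance was ever doubled, its last allowance is at most $2r$. The allowances of the $s$-th run therefore sum to at most $2^{-s}w+4r$. The total cost is at most $2\lambda(w+4w)=10\lambda w$.

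Let $H$ be the event that the simulated procedure halts and the player has not won. Then $\Pr(H)\ge1/2-\Pr(\text{win})$. On $H$, the executions on the two pools coincide. By reliability on the twin, the probability that $H$ occurs with an output of rank above $\gamma$ is at most $1/8$.

On $H$, an output of rank at most $\gamma$ must still have its rank hidden. By Lemma 8, this case has probability at most $\gamma\le1/8$. Hence $\Pr(H)\le1/4$ and $\Pr(\text{win})\ge1/4$. ∎

*Proof of Theorem 1.* We may assume $\lambda<\infty$. Take $w$ and the player from Lemma 9. Fix $x,y\in(0,\infty]$ such that $m=\min\{\ell(x,y),xy/\gamma\}$ is positive.

Call a successful probe on $(i,j)$ a *breach* if

$$
A(U_i)<x,\qquad\text{or}\quad B(V_j)<y,\qquad\text{or}\quad U_i\le\gamma.
$$

A win requires a breach. Before the first breach, all revealed ranks satisfy $A(U_i)\ge x$, $U_i>\gamma$ and $B(V_j)\ge y$.

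Consider a probe $(i,j,\tau)$ made when no breach has occurred. The event that it is a breach is decreasing in the hidden ranks. By Lemma 8, we may bound its probability by replacing $U_i$ with a uniform $U$ if $U_i$ is hidden, and $V_j$ with an independent uniform $V$ if $V_j$ is hidden. Put

$$
Z=\min\{A(U),x\}\min\{B(V),y\}.
$$

Whichever ranks are hidden, $Z\le A(U_i)B(V_j)$. So a breach with $A(U_i)<x$ or $B(V_j)<y$ implies $Z\le\tau$. It also implies $Z<xy$, because the rank responsible for it must have been hidden. We have

$$
\Pr(Z\le\tau,\ Z<xy)\le\frac{\tau}{\ell(x,y)}.
$$

For $\tau<xy$ this is the definition of $\ell$. For $\tau\ge xy$ it follows by letting $t\uparrow xy$ in $\Pr(Z\le t)\le t/\ell(x,y)$.

Any other breach requires $\tau\ge xy$ and a hidden $U_i\le\gamma$, so it has probability at most $\gamma\tau/(xy)$. The probe is thus a breach with conditional probability at most $2\tau/m$. Summing over the probes up to the first breach gives

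$$
\frac14\le\Pr(\text{win})\le\frac{2\cdot10\lambda w}{m}.
$$

Hence $w\ge m/(80\lambda)$. Taking the supremum over $x$ and $y$ completes the proof. ∎

## B Proof of Theorem 2

We show that a sweep with a sufficient budget is likely to succeed, bound the cost of Line 2, and then analyze the precheck. Write $W=W_\gamma$. It is finite by Proposition 4, and $W\ge\ell(\infty,\infty)\ge t_0$.

We use the following guarantee for CAR [15, Theorem 1]. On $N$ configurations whose smallest $a$-value is $a_*$, with probability at least $1-6\zeta$, it returns $i$ with $R^\delta(i)\le(1+\varepsilon)a_*$ after work $\tilde O(Na_*/(\varepsilon^2\delta))$.

Call a test *accurate* if it passes whenever $\kappa a(i)b(j)\le\tau$ and fails whenever $a(i)b(j)>\tau$. By Definition 2 and Hoeffding's inequality, a test with $r$ runs is inaccurate with conditional probability at most $e^{-r/8}$. All tests are therefore accurate except with probability $\sum_s\zeta/(2s^2)<\zeta$.

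**Lemma 10.** *Suppose all tests so far were accurate, $T>\gamma w$, and $w\ge8\kappa^2W$. The conditional probability that Sweep$(w)$ fails while all its tests are accurate is at most $\exp(-w/(8\kappa^2W))$.*

*Proof.* If there is an incumbent, put $x=a(i^\circ)$ and $y=T/x$. Accuracy gives $y\ge b(j^\circ)$. Otherwise put $x=y=\infty$. Let $x'=x/(2\kappa)$ and $y'=y/(2\kappa)$. Then

$$
\frac{x'y'}{\gamma}=\frac{T}{4\kappa^2\gamma}>W,
$$

so (2) gives $\ell(x',y')\le W$. Hence there is $t<T/(4\kappa^2)$ such that, for fresh $i'$ and $j'$, the event

$$
E=\big\{\min\{a(i'),x'\}\min\{b(j'),y'\}\le t\big\}
$$

has probability $p\ge t/(2W)$. In particular, $t\le2W$.

On $E$ we have $a(i')<x'$ or $b(j')<y'$, because $t<x'y'$. Replacing $(x',y')$ by $(x,y)$ thus changes at most one of the two minima, by a factor of at most $2\kappa$. Consequently,

$$
\min\{a(i'),x\}\min\{b(j'),y\}\le2\kappa t<xy.
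$$

So on $E$, one of the pairs tested in this trial has $a(i)b(j)\le2\kappa t$. Since $p>0$, this also shows $2\kappa t\ge t_0$.

Let $\tau$ be the smallest element of $\mathcal T$ with $\tau\ge2\kappa^2t$. Then $\tau<4\kappa^2t$, so $\tau<T$ and $\tau<8\kappa^2W\le w$. A failing sweep therefore makes $\lceil w/\tau\rceil$ trials at this timeout. If its tests are accurate, $E$ occurs in none of them. Since $p\ge\tau/(8\kappa^2W)$, this has probability at most $e^{-pw/\tau}\le\exp(-w/(8\kappa^2W))$. ∎

Let $L(w)=1+\log_2(w/t_0)$. Let $w_*$ be the smallest element of $\mathcal T$ satisfying

$$
w_*\ge8\kappa^2W\log\frac{L(w_*)+1}{\zeta}.
$$

Then $w_*=\tilde O(\kappa^2W)$. Write $L=L(w_*)$.

**Lemma 11.** *With probability at least $1-2\zeta$, all tests are accurate, Line 2 ends with $T\le\gamma w_*$, and the timeouts of its tests sum to at most $12L^2w_*$.*

*Proof.* Each successful sweep with budget at most $w_*$ lowers $T$ to one of the $L$ grid points in $[t_0,w_*]$. There are thus at most $L$ such successes. For the budget to exceed $w_*$, one of the first $L+1$ sweeps with budget $w_*$ must fail. By Lemma 10 and a union bound, this happens with all tests accurate with probability at most $\zeta$.

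Otherwise there are at most $2L$ sweeps, and the loop ends with $T\le\gamma w_*$. Each sweep uses at most $L$ timeouts, and each timeout $\tau$ contributes at most $3\tau\lceil w/\tau\rceil\le6w_*$ to the sum. ∎

*Proof of Theorem 2.* Assume the event of Lemma 11. Let $i_*$ minimize $a$ over $\mathcal N$, and put $z=a(i_*)b(j^\circ)$. Since $i^\circ\in\mathcal N$, we have $t_0\le z\le T\le\gamma w_*$.

Accuracy in Line 4 gives $z\le\tau_1<2\kappa z$. Thus $i_*$ passes in Line 5. Every survivor $i$ satisfies $a(i)b(j^\circ)\le\kappa\tau_1$, and so $a(i)<2\kappa^2a(i_*)$.

The timeouts in Lines 4 and 5 sum to at most

$$
(n+1)(2+\kappa)\tau_1\le6\kappa^2(n+1)\gamma w_*=\tilde O(\kappa^4W).
$$

Every timeout is at least $t_0$, so there are $\tilde O(\kappa^4W/t_0)$ tests in all. Each therefore uses logarithmically many runs, and Lines 1–5 take work $\tilde O(\kappa^4W)$.

With probability at least $1-(1-\gamma)^n\ge1-\zeta$, we have $a(i_*)\le\mathrm{OPT}$. Let $g=G(2\kappa^2\mathrm{OPT})\ge\gamma$. By the Chernoff bound, with probability at least $1-\zeta$, at most $2ng+3\log(1/\zeta)$ of the fresh configurations in $\mathcal N$ have $a(i)\le2\kappa^2\mathrm{OPT}$. On these events $|\overline{\mathcal N}|=\tilde O(g/\gamma)$, and the guarantee for CAR gives correctness and (3). The failure probabilities sum to at most $10\zeta$.

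On a rank-one pool, take $\kappa=1$ and replace Line 6 by running every survivor on $j^\circ$ and returning the fastest. This costs at most $(n+1)\tau_1$ and returns a configuration with $R^\delta(i)\le a(i)=a(i_*)$. ∎

## C Proof of Theorem 3

Write $p_k=A(\gamma_k)B(\gamma_k)$, so that $c_k=p_k/\gamma_k$. The sequence $p_k$ is nondecreasing.

### C.1 Lower Bound

Group the indices $k$ by the value of $\lfloor\log_2p_k\rfloor$, and let $\mathcal K$ contain the smallest index of each group. A group with smallest index $k$ contributes at most $\sum_{l\ge k}2p_k/(2^{l-k}\gamma_k)=4c_k$ to $S_\gamma$. Hence

$$
\sum_{k\in\mathcal K}c_k\ge S_\gamma/4.\tag{4}
$$

In the probing game, say that level $k$ is *reached* once some revealed rank, of either kind, is at most $\gamma_k$. Award the player a prize $c_k$ when a level $k\in\mathcal K$ is first reached. A winning player collects every prize.

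Fix $q\in(1,1/\theta)$ and put $C_1=1+\rho^q/(1-q\theta)$. For uniform $U$, regularity gives

$$
\mathbb E\Big[\Big(\frac{A(\gamma_k)}{A(U)}\Big)^q\mathbf 1\{U\le\gamma_k\}\Big]\le\rho^q\int_0^{\gamma_k}\Big(\frac{\gamma_k}{u}\Big)^{q\theta}du=(C_1-1)\gamma_k.
$$

The same calculation for $B$ shows that $\mathbb E[(B(\gamma_k)/B(V))^q]\le C_1$ when $V$ is uniform. This bound also holds when $V$ is a constant above $\gamma_k$.

Suppose level $k$ has not been reached, and consider a probe $(i,j,\tau)$. It reaches the level through $U_i$ on the decreasing event

$$
\{U_i\le\gamma_k,\ A(U_i)B(V_j)\le\tau\}.
$$

This requires $U_i$ to be hidden. The rank $V_j$ is either hidden or a known constant above $\gamma_k$. Lemma 8, Markov's inequality and the two moment bounds show that the event has conditional probability at most

$$
\gamma_k\min\{1,\ C_1^2(\tau/p_k)^q\}.
$$

The same bound holds for reaching the level through $V_j$. The conditional expected prize from the probe is therefore at most

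$$
2C_1^2\sum_{k\in\mathcal K}p_k\min\{1,(\tau/p_k)^q\}.
$$

The values $p_k$ with $k\in\mathcal K$ lie in distinct dyadic intervals. The terms with $p_k\le\tau$ thus sum to at most $4\tau$, and the others to at most $\tau\big(1+1/(1-2^{1-q})\big)$. So the expected prize is at most $C_2\tau$, where $C_2$ depends only on $\theta$ and $\rho$.

Apply this to the player of Lemma 9 and sum over its probes. By (4),

$$
\frac14\cdot\frac{S_\gamma}4\le\mathbb E[\text{total prize}]\le10C_2\lambda w.
$$

This proves part (a). ∎

### C.2 Upper Bound

We apply adaptive capping [7] to both configurations and instances. Sample 16 configurations and 16 instances, and run all 256 pairs in parallel until one finishes. Make that pair the incumbent, and let $T$ be its runtime. Put $N=\lceil3/\gamma\rceil$. For $n=16,\dots,N-1$, do the following:

1. Run a fresh configuration on the incumbent instance with timeout $T$.
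2. Run the incumbent configuration on a fresh instance with timeout $T$.

Whenever a run finishes, its pair becomes the incumbent and its runtime becomes $T$. At the end, return the incumbent configuration.

On a rank-one pool, the incumbent always consists of a fastest configuration and an easiest instance among those sampled. The answer is thus wrong with probability at most $(1-\gamma)^N\le e^{-3}<1/8$.

Using the ranks of Appendix A, let $u_n=\min\{U_1,\dots,U_n,\gamma_{K-1}\}$, and define $v_n$ likewise. With probability at least $1-2(3/4)^{16}>3/4$, both initial samples contain a rank at most $\gamma_{K-1}$. On this event, the work is at most

$$
X=256\,p_{K-1}+2\sum_{n=16}^{N-1}A(u_n)B(v_n).
$$

Assign to each $n$ the smallest $k$ with $n\gamma_k\ge1$. Such a $k$ exists because $16\gamma_{K-1}>1$, and each $k$ is assigned to at most $3/\gamma_k$ values of $n$.

Monotonicity and regularity give $A(u_n)\le\rho A(\gamma_k)(1+u_n/\gamma_k)$. Since $\mathbb Eu_n\le1/n\le\gamma_k$, we get $\mathbb EA(u_n)\le2\rho A(\gamma_k)$. The same holds for $B$, so independence gives $\mathbb E[A(u_n)B(v_n)]\le4\rho^2p_k$. Therefore

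$$
\mathbb EX\le128\,c_{K-1}+24\rho^2S_\gamma\le152\rho^2S_\gamma.
$$

By Markov's inequality, $X\le608\rho^2S_\gamma$ with probability at least $3/4$. The work obeys this bound with probability at least $1/2$, which proves part (b). ∎

## D Proofs of the Propositions

*Proof of Proposition 4.* Fix $x$ and $y$. Let $k\le K-1$ be the smallest index with $x\le A(\gamma_k)$ and $y\le B(\gamma_k)$.

- If $k=0$, then $xy/\gamma\le c_0$.
- If $k\ge1$, assume by symmetry that $x>A(\gamma_{k-1})$. For $t=A(\gamma_{k-1})y<xy$, the probability in the definition of $\ell$ is at least $\gamma_{k-1}$. Hence $\ell(x,y)\le2c_k$.
- If there is no such index, take $t=\min\{x,A(\gamma_{K-1})\}\min\{y,B(\gamma_{K-1})\}<xy$. The probability is at least $\gamma_{K-1}^2$, so $\ell(x,y)\le4c_{K-1}$.

This proves the first bound.

For the second, let $m=B(1/2)$. Every configuration $i$ has runtime at least $a(i)m$ with probability at least $\frac12\cdot\frac34>\delta/2$. Thus $t_{\delta/2}(i)\ge a(i)m$ and $a(i)\ge\frac38a(i)m$, which gives $m\le8/3$.

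Put $t=\min\{x,\mathrm{OPT}\}\min\{y,m\}\le\frac83\mathrm{OPT}$. If $t=xy$, then $xy/\gamma\le\frac83\mathrm{OPT}/\gamma$. Otherwise $t<xy$, the probability in the definition of $\ell$ is at least $\gamma/2$, and $\ell(x,y)\le\frac{16}3\mathrm{OPT}/\gamma$. ∎

*Proof of Proposition 5.* Suppose the procedure halts within work $w$ with probability at least $1/2$. Form a second pool by marking each sampled configuration independently with probability $\gamma$ and truncating the runtimes of marked configurations at $r/2$. Its benchmark is at most $r/2$, so every unmarked configuration is a wrong answer.

Couple the executions on the two pools. They agree unless some run of a marked configuration lasts for time $r/2$. Within work $w$, the original execution runs at most $2w/r$ configurations for that long, and it is independent of the marks. If neither these configurations nor the output is marked, the procedure errs on the second pool. Hence

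$$
\frac18\ge\frac12\Big(1-\gamma\Big(\frac{2w}{r}+1\Big)\Big).
$$

Since $\gamma\le1/8$, this gives $w\ge5r/(16\gamma)$. ∎

*Proof of Proposition 6.* Let an instance be *hard* with probability $4\delta$. A configuration of type $p$ takes time $1$ on the other instances. On a hard instance, each of its runs independently takes time $2/\delta$ with probability $p$, and time $1/\delta$ otherwise.

For $p\in[0.3,0.5]$ we have $4\delta p>\delta$, so capping has no effect and

$$
R^\delta=R^{\delta/2}=5-4\delta+4p\in[5.4,7].
$$

In the pool $P_0$, a fraction $f$ of the configurations has type $1/2$. The others have the runtimes of type $1/2$ multiplied by $300$. Thus $\mathrm{OPT}=7-4\delta$ and $G(18\,\mathrm{OPT})=f$.

Mark each configuration of the first kind independently with probability $\eta=\gamma/f\le1/8$. Marks have no effect in $P_0$. In a second pool $P_1$, marked configurations have type $1/2-2\varepsilon$. Both pools are surely $3$-homogeneous, with $b=1/(7\delta)$ on hard instances and $b=1/7$ elsewhere. Since $(1+\varepsilon)(7-4\delta-8\varepsilon)<7-4\delta$, only marked configurations are correct answers in $P_1$.

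Suppose the procedure halts on $P_0$ within work $w$ with probability at least $1/2$. Stop it at work $w$, and compare the joint laws of the marks and observations under the two pools. They differ only through the coin flips observed when a marked configuration has run for time $1/\delta$ on a hard instance.

At most $\delta w$ runs last that long, and under $P_0$ the marks do not affect the execution. The expected number of differing flips under $P_0$ is thus at most $\eta\delta w$. By the chain rule, the Kullback–Leibler divergence between the two laws is at most

$$
\eta\delta w\cdot\Big(-\tfrac12\log(1-16\varepsilon^2)\Big)\le16\eta\delta w\varepsilon^2.
$$

The event that the procedure halts within work $w$ and returns an unmarked configuration has probability at least $7/16$ under $P_0$ and at most $1/8$ under $P_1$. By Pinsker's inequality, the divergence is at least $2(5/16)^2$. Hence $w\ge f/(82\,\varepsilon^2\delta\gamma)$, and the claim follows from $\mathrm{OPT}\le7$. ∎
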